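# The Exact Threshold for Semiparametric Efficient Inference in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how stable an adaptive experiment must be for the average treatment effect to be estimated at the semiparametric efficiency bound. For policies $\pi_t$ truncated at $1/k_t$, Cook, Mishler and Ramdas (2023) require $k_t\|\pi_t-\pi\|_2\to0$ in probability, and the same rate for the outcome regression. We construct an estimator that is efficient as soon as the running average $\bar\pi_t$ of the policies satisfies
$$\min(k_t,\sqrt t)\,\|\bar\pi_t-\pi\|_2^2\to0 .$$
Individual policies may oscillate or be deterministic, and they need not be smooth or belong to a small class. For bounded outcomes, no assumption on the regression function is needed. We then prove that this rate is necessary. Without it no estimator is efficient, even if outcomes are binary and the average policy is bounded away from zero. In particular, the critical rate for untruncated experiments is exactly $t^{-1/4}$. Our central limit theorem also yields valid Wald intervals for slowly drifting designs whose average policy has no limit.

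## 1 Introduction

Many randomized experiments revise their assignment probabilities while they run. The aim may be to learn a variance-minimizing allocation, to correct an imbalance between arms, or to meet a changing budget. At the end, the analyst wants a confidence interval (CI) for the average treatment effect (ATE) that is as short as the collected data permit.

As an example, suppose that a platform treats subjects with probability $0.1$ and $0.9$ in alternation. This experiment is as informative as one run with a fair coin. Yet weighting each outcome by its own inverse propensity multiplies the part of the variance due to outcome noise by $25/9$. Weighting by the average propensity would repair this. In an adaptive experiment, however, the final average depends on the observations being weighted, and this can create bias. We ask when the bound for the average policy can nevertheless be attained.

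Kato et al. (2020) introduced the adaptive augmented inverse-probability weighted (A2IPW) estimator and proved its efficiency for bounded outcomes and convergent policies. Cook et al. (2023, Theorem 1) allow outcomes with bounded conditional variance and a vanishing truncation level $1/k_t$. They assume that the limit policy $\pi$ is bounded away from zero, and that $k_t\|\pi_t-\pi\|_2$ and $k_t\|\hat f_t-f\|_2$ vanish in probability, where $f$ is the outcome regression. They identify the resulting restriction on $k_t$ as a limitation.

A second line of work studies the average policy. Li and Owen (2023) pool finitely many batches under rate conditions on the nuisance estimates. Li and Simchi-Levi (2026) prove a lower bound in terms of the average propensity and construct batched designs that approach it. Closest to our upper bound, Zhang and van der Laan (2025) give an efficient estimator when the average policy converges and is bounded away from zero. They assume bounded outcomes and sup-norm entropy conditions on both the policies and the regression estimates. Shen et al. (2026) obtain efficiency under a directional stability condition in correctly specified linear models. The variance-stabilized estimator of Bibaut et al. (2021) is asymptotically normal for very general designs, but does not aim at the bound for the average policy.

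Our contributions are an upper bound and a matching lower bound.

- **Attainability.** We prove a central limit theorem that constrains only the average policy and has no entropy conditions (Theorem 1 and Corollary 1). Relative to Cook et al. (2023), the policy is averaged, its error is squared, and the factor $k_t$ is capped at $\sqrt t$. Bounded regression errors need no rate, and overlap is weakened to integrability. Our condition on the design also covers the entropy-restricted setting of Zhang and van der Laan (2025).
- **Necessity.** We show that no estimator can improve our rate condition (Theorem 2). To our knowledge, this is the first necessary and sufficient rate for efficient ATE estimation over unrestricted classes of adaptive policies.

## 2 Problem Setting and Fixed-Time Inference

### 2.1 Experimental Process

We work in the model of Kato et al. (2020) and Cook et al. (2023). The triples $(X_t,Y_t(0),Y_t(1))$ are identically distributed with $\mathbb E[Y_t(a)^2]<\infty$, and each is independent of the earlier triples and of the history $\Omega_{t-1}$. Before subject $t$ arrives, the experimenter chooses a policy $\pi_t(a\mid x)$, jointly measurable in $x$ and $\Omega_{t-1}$. Given the history and the current triple, $A_t=a\in\{0,1\}$ with probability $\pi_t(a\mid X_t)$, and $Y_t=Y_t(A_t)$ is observed.

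A *design* is a rule for choosing the policies. An *estimator* is a function of the log $(\pi_t,X_t,A_t,Y_t)_{t\le T}$. Thus a past policy can be evaluated at any context.

We assume $\pi_t\ge1/k_t$ for a deterministic nondecreasing schedule $k_t\in[2,\infty]$. The value $k_t=\infty$ means that there is no truncation. Put
$$\kappa_t=k_t\wedge\sqrt t .$$
The schedule is *regular* if there is a constant $C_0$ with $\kappa_T\le C_0\kappa_t\sqrt{T/t}$ for all $t\le T$. Constant, logarithmic, polynomial, exponential and infinite schedules are regular.

### 2.2 Estimating the Average Treatment Effect

**Additional notation.** Let $\mu$ be the law of $X_t$. For a possibly random function $g$ of the context, write $\mu(g)=\int g\,d\mu$ and $\|g\|_2^2=\mu(g^2)$. Let $f(a,x)$ and $v(a,x)$ be the conditional mean and variance of $Y_t(a)$. Put $\tau=f(1,\cdot)-f(0,\cdot)$, so that the ATE is $\theta_0=\mu(\tau)$. A statement with the arm suppressed applies to both arms. Define
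$$\bar\pi_t=\frac1t\sum_{s\le t}\pi_s,\qquad p_t=\bar\pi_t\vee t^{-1/2},\qquad \sigma^2(\pi)=\operatorname{Var}\tau(X)+\sum_a\mu\Big(\frac{v(a,\cdot)}{\pi(a\mid\cdot)}\Big).$$
Note that $1\le1/p_t\le\kappa_t$. We exclude the degenerate case in which $\operatorname{Var}\tau(X)+\sum_a\mu(v(a,\cdot))=0$.

When $\bar\pi_t$ converges to $\pi$, the quantity $\sigma^2(\pi)$ is the efficiency bound for regular estimators (Zhang and van der Laan, 2025, Theorem 8). It is minimized by the Neyman allocation $\pi(a\mid x)\propto\sqrt{v(a,x)}$ (Hahn et al., 2011).

**Adaptive estimator.** Fix the horizon $T$ and an integer $n=n_T$ with $T^{3/4}\le n=o(T)$. We take $T$ large enough that $T\ge8n$. Let $\hat f$ be a square-integrable regression estimate computed from $\Omega_n$, and let $\hat\tau=\hat f(1,\cdot)-\hat f(0,\cdot)$.

For each arm and context, define a *clock* by $S_0=0$ and
$$S_t=\Big(\big(S_{t-1}+\pi_t/p_t\big)\vee(2t-T)\Big)\wedge2t,\qquad \Delta_t=S_t-S_{t-1}. \tag{1}$$
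The clock is predictable, $0\le\Delta_t\le(\pi_t/p_t)\vee2$, and $S_T\ge T$. Call an integer $j\ge2$ *admissible* if $\gamma_j=2^{-j}$ satisfies $\gamma_jT\ge2n$. For such $j$, let
$$m_{j,t}=\frac{\text{length of }[S_{t-1},S_t]\cap[\gamma_jT,(1-\gamma_j)T]}{1-2\gamma_j}.$$
For every design, these weights satisfy
$$\sum_{t\le T}m_{j,t}(a,x)=T\quad\text{for all }(a,x),\qquad m_{j,t}=0\ \text{ unless } n<t\le T-n. \tag{2}$$
The corresponding scores are
$$h_{j,t}=\frac{T\,\mathbf 1[t>n]}{T-n}\,\hat\tau(X_t)+(2A_t-1)\frac{m_{j,t}(A_t,X_t)}{\pi_t(A_t\mid X_t)}\big(Y_t-\hat f(A_t,X_t)\big).$$

The A2IPW score has $1$ in place of $m_{j,t}$. Our clock runs quickly when an arm is likely and slowly when it is not. At contexts where the average policy is stable, the barriers in (1) are inactive inside the window $[\gamma_jT,(1-\gamma_j)T]$. Residuals there receive weight close to $1/((1-2\gamma_j)\bar\pi_T)$. At the other contexts, the barriers preserve (2), so that the regression error still cancels.

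A wider window uses more of the data but may include very large weights. We therefore choose it using the last $n$ contexts. With $0/0=0$, define
$$W_t=\frac{\Delta_t}{\pi_t}\wedge\sqrt T,\qquad M_j=\max\{W_t:m_{j,t}>0\},\qquad \hat M_j=\frac1n\sum_{t>T-n}\sum_aM_j(a,X_t).$$
Let $\hat\jmath$ be the largest admissible $j$ with $\hat M_j\le2\hat M_2$, and set
$$\hat\theta_T=\frac1T\sum_{t\le T}h_{\hat\jmath,t},\qquad \hat\sigma_T^2=\frac1T\sum_{t\le T}\big(h_{\hat\jmath,t}-\hat\theta_T\big)^2 .$$
This construction does not use $k_t$, a limit policy, or a convergence rate.

Predictable weights that meet an exact sum constraint appear in the stick-breaking scheme of Hadad et al. (2021), and are related to the online debiasing of Deshpande et al. (2018). Zhan et al. (2021) use context-dependent weights and prove a central limit theorem for discrete contexts. The barriers and the choice of window are what allow us to reach the exact threshold.

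### 2.3 Fixed-Time Confidence Intervals

**Theorem 1 (Asymptotic Distribution of $\hat\theta_T$).** *Let the data follow Section 2.1, and assume the following.*

- **(A1) Stability.** *For every $\eta>0$ and every deterministic sequence $t_T\le T$ with $\liminf t_T/T>0$,*
$$\kappa_T\,\mu\big(|\bar\pi_{t_T}-\bar\pi_T|>\eta\bar\pi_T\big)=o_{\mathbb P}(1).$$
- **(A2) Average overlap.** *For every deterministic $K_T\to\infty$, $\ \mu\big(p_T^{-1}\mathbf 1[p_T^{-1}>K_T]\big)=o_{\mathbb P}(1)$.*
- **(A3) Variance.** *Either $v$ is bounded or $(k_t)$ is bounded.*
- **(A4) Regression.** *$\|\hat f-f\|_2=o_{\mathbb P}(1)$, and $\kappa_T\|(|\hat f-f|-C_1)_+\|_2^2=o_{\mathbb P}(1)$ for some constant $C_1\ge0$.*

*Then*
$$\frac{\sqrt T(\hat\theta_T-\theta_0)}{\sigma(p_T)}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma_T}{\sigma(p_T)}\xrightarrow{p}1 .$$
*In particular, $\hat\theta_T\pm z_{1-\alpha/2}\,\hat\sigma_T/\sqrt T$ is an asymptotic $(1-\alpha)$ CI.*

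Appendix A contains the proof. Conditions (A1) and (A2) involve only the logged policies and the law of the contexts. They permit a random limit, or slow drift with no limit. A deterministic limit gives the usual form of efficiency.

**Corollary 1 (Semiparametric Efficiency).** *Assume (A3), (A4) and a regular schedule. Suppose that a deterministic policy $\pi$ satisfies $\mu(1/\pi)<\infty$ and*
$$\kappa_t\,\mu\big(|\bar\pi_t-\pi|>\eta\pi\big)=o_{\mathbb P}(1)\quad\text{for every }\eta>0. \tag{3}$$
*Then (A1) and (A2) hold, $\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}N(0,\sigma^2(\pi))$, and $\hat\sigma_T\xrightarrow{p}\sigma(\pi)$. If $\pi$ is bounded away from zero, then also*
$$\sqrt T(\hat\theta_T-\theta_0)=\frac1{\sqrt T}\sum_{t\le T}\varphi_t+o_{\mathbb P}(1),\qquad \varphi_t=\tau(X_t)-\theta_0+(2A_t-1)\frac{Y_t-f(A_t,X_t)}{\pi(A_t\mid X_t)} .$$

The next result relates these assumptions to earlier ones. It is proved, with Corollary 1, in Appendix C.

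**Proposition 1 (Sufficient Conditions).** *Let the schedule be regular.*

*(a) If $\pi$ is bounded away from zero, each of the following implies (3):*

1. *$\kappa_t\|\bar\pi_t-\pi\|_2^2=o_{\mathbb P}(1)$;*
2. *$k_t<\infty$ and $k_t\|\pi_t-\pi\|_2=o_{\mathbb P}(1)$;*
3. *$\|\bar\pi_t-\pi\|_2=o_{\mathbb P}(1)$, and all policies lie in a fixed class with finite sup-norm covering numbers.*

*(b) If estimates $\hat f_t$ based on $\Omega_t$ satisfy $k_t\|\hat f_t-f\|_2=o_{\mathbb P}(1)$, then (A4) holds for $\hat f=\hat f_n$ and an explicit choice of $n$.*

*(c) Suppose that outcomes lie in $[0,1]$ and the $\sigma$-field on contexts is countably generated. Then one explicit $\hat f$ satisfies (A4) for every population and design obeying (A2).*

By (a.2) and (b), the hypotheses of Cook et al. (2023, Theorem 1) imply ours for every regular schedule. Part (a.3) covers the policy classes of Zhang and van der Laan (2025).

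**Remark 1 (Truncation).** Suppose that $\|\pi_t-\pi\|_2$ has order $t^{-\beta}$. The earlier condition requires $k_t=o(t^\beta)$. Ours allows $k_t=o(t^{2\beta})$ when $\beta\le1/4$, and needs no truncation when $\beta>1/4$. A change of estimator is unavoidable for Corollary 1: the alternating design of Section 1 satisfies (3), and A2IPW is inefficient there.

## 3 Limits of Efficient Inference in Adaptive Experiments

We now show that the rate in Proposition 1(a.1) is exact. It suffices to consider uniform contexts, binary outcomes, and designs whose average approaches a fair coin.

Fix a regular schedule and a positive sequence $r_t\downarrow0$ with $\sqrt t\,r_t$ nondecreasing. Let $\mathcal C$ consist of all pairs of a population and a design such that $X\sim\mathrm{Uniform}[0,1)$, $Y(a)\in\{0,1\}$, and almost surely
$$\pi_t\ge1/k_t,\qquad \|\bar\pi_t-\tfrac12\|_2\le r_t\qquad\text{for all }t .$$
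Call an estimator $\tilde\theta_T$ *efficient* at a pair if $\sqrt T(\tilde\theta_T-\theta_0)\xrightarrow{d}N(0,\sigma^2(\frac12))$ under that pair.

**Theorem 2 (Exact Threshold).** *An estimator that is efficient at every pair in $\mathcal C$ exists if and only if*
$$\min(k_t,\sqrt t)\,r_t^2\to0. \tag{4}$$
*If (4) holds, then $\hat\theta_T$ with the regression of Proposition 1(c) is such an estimator. If (4) fails, then both of the following hold.*

*(a) Every estimator fails to be efficient at some pair in $\mathcal C$ for which $\bar\pi_t\ge1/5$ everywhere and $\|\pi_t-\frac12\|_2\le r_t$, for all $t$.*

*(b) There is one nonadaptive design in $\mathcal C$ under which every estimator fails to be efficient for some population.*

Appendix D contains the proof. Both failures occur at a fixed population that does not change with $T$. Neither assumes that the estimator is regular or unbiased.

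The two parts describe different obstacles. In (b), small groups of subjects are treated too rarely, so knowing the whole design does not help. In (a), every context has ample exposure to both arms, and (A2)–(A4) all hold. Halfway to the horizon, the design all but stops treating a small set of contexts that it has not yet seen. The log does not reveal which earlier subjects had the same mean outcome as that set. Thus the rate in (A1) is needed in its own right. Hiding a signal in a very fine partition, as we do here, is an idea of Robins and Ritov (1997).

## 4 Conclusion

The truncation schedule and the convergence rate of the average policy determine, through (4), whether efficient inference on the ATE is possible. Some restriction of the kind noted by Cook et al. (2023) is therefore unavoidable. The exact restriction is considerably weaker than theirs, and it disappears when the average policy converges faster than $t^{-1/4}$.

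Our guarantees are asymptotic, hold for each fixed population, and concern a fixed horizon. The estimator also needs access to past policies at later contexts. Its finite-sample behavior, and the corresponding threshold for confidence sequences, remain to be studied.

## Appendix A. Proof of Theorem 1

### A.1 High-Level Roadmap

We first fix $j$ and approximate the centered scores by a martingale difference sequence (MDS). Its variance is within a factor $1+O(\gamma_j)$ of the target, and it obeys a central limit theorem. We then pass from $j$ to $\hat\jmath$ by summing the differences between consecutive windows. Letting $j\to\infty$ completes the argument.

### A.2 Notation and Auxiliary Results

Let $d=f-\hat f$. Let $\nu$ be the random measure with $\mu$-density $1+\sum_a\big(v(a,\cdot)+d(a,\cdot)^2\big)$. For a sequence $y=(y_t)_{t\le T}$, define the norms
$$\|y\|_T=\Big(\frac1T\sum_ty_t^2\Big)^{1/2},\qquad [y]_T=\Big|\frac1{\sqrt T}\sum_ty_t\Big|+\|y\|_T .$$
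By (1), $W_t\le2\kappa_T$. By (A2), $\mu(1/p_T)\le K_T+o_{\mathbb P}(1)$ for every $K_T\to\infty$, and hence $\mu(1/p_T)=O_{\mathbb P}(1)$. The following three lemmas are proved in Appendix B.

**Lemma 1 (Change of Measure).** *Let $g_T$ be random functions with $0\le g_T\le C\kappa_T$ for a constant $C$. If $\mu(g_T)$ is $o_{\mathbb P}(1)$, or is $O_{\mathbb P}(1)$, then the same holds for $\nu(g_T)$.*

For predictable functions $g=(g_t(a,x))_{t\le T}$, put
$$R_t(g)=(2A_t-1)\frac{g_t(A_t,X_t)}{\pi_t(A_t\mid X_t)}\big(Y_t-\hat f(A_t,X_t)\big),\qquad \Lambda(g_t)=\sum_a(2a-1)\,\mu\big((g_td)(a,\cdot)\big),$$
$$Z(g)=\frac1{\sqrt T}\sum_t\big(R_t(g)-\Lambda(g_t)\big),\qquad c(g)=\frac1T\sum_t\sum_a\nu\big((|g_t|W_t)(a,\cdot)\big).$$

**Lemma 2 (Weighted Residuals).** *If $|g_t|\le2\Delta_t$, and $g_t=0$ for $t\le n$, then for every $b>0$,*
$$\mathbb E\Big[\big(|Z(g)|+\|R(g)\|_T\big)\mathbf 1[c(g)\le b]\Big]\le3\sqrt b+2b .$$

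Let $\zeta_t=|\tau(X_t)-\theta_0|+\sum_a|Y_t(a)-f(a,X_t)|$, which is square integrable. Choose deterministic $K_T\to\infty$ so slowly that
$$1\le K_T\le T^{1/16},\qquad K_T\|d\|_2^2=o_{\mathbb P}(1),\qquad K_T^2\,\mathbb E\big[\zeta_1^2\mathbf 1[\zeta_1>T^{1/8}]\big]\to0. \tag{5}$$
For fixed $j$, abbreviate $\gamma=\gamma_j$, $m_t=m_{j,t}$ and $M=M_j$, and define
$$t_1=\lfloor\gamma T/2\rfloor,\qquad \omega_t=\frac{m_t\mathbf 1[W_t\le K_T]}{\pi_t},\qquad V=\frac1T\sum_t\pi_t\omega_t^2=\frac1T\sum_tm_t\omega_t .$$
Then $m_t=0$ for $t\le t_1$, $\ \omega_t\le2(M\wedge K_T)$, and $V\le2M$.

**Lemma 3 (Behavior of the Clock).** *For fixed $j$, each of the following functions has $\nu$-integral $o_{\mathbb P}(1)$:*
$$\Big|M-\frac1{p_T}\Big|,\qquad \Big|\frac1{p_{t_1}}-\frac1{p_T}\Big|,\qquad M\mathbf 1[M>K_T],\qquad \Big|V-\frac1{(1-2\gamma)p_T}\Big| .$$

### A.3 Reduction to an MDS

Fix $j$. The sequence
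$$z_{j,t}=\mathbf 1[t>t_1]\big(\tau(X_t)-\theta_0\big)+(2A_t-1)\,\omega_t(A_t,X_t)\big(Y_t-f(A_t,X_t)\big)$$
is an MDS. With $g_t=m_t\mathbf 1[W_t>K_T]$, we have
$$h_{j,t}-\theta_0-z_{j,t}=e_t+\ell_t+R_t(g)+q_t,$$
where
$$e_t=\mathbf 1[t\le t_1]\big(\tau(X_t)-\theta_0\big),\quad \ell_t=\frac{T\,\mathbf 1[t>n]}{T-n}\hat\tau(X_t)-\tau(X_t),\quad q_t=(2A_t-1)(\omega_td)(A_t,X_t).$$
We treat the four terms in turn.

1. By independence, $\mathbb E\,[e]_T\le2\sqrt{\gamma\operatorname{Var}\tau(X)}$.

2. The function $u=\frac T{T-n}\hat\tau-\tau$ is determined by $\Omega_n$ and has $\|u\|_2=o_{\mathbb P}(1)$. Since $\Lambda(1)=\theta_0-\mu(\hat\tau)$,
$$\sum_t\ell_t+T\Lambda(1)=\sum_{t>n}\big(u(X_t)-\mu(u)\big)-\sum_{t\le n}\big(\tau(X_t)-\theta_0\big)=o_{\mathbb P}(\sqrt T).$$
The same second-moment bounds give $\|\ell\|_T=o_{\mathbb P}(1)$.

3. By (2) and Lemma 3, $c(g)\le\sum_a\nu(M\mathbf 1[M>K_T])=o_{\mathbb P}(1)$. Lemma 2 then gives $\sum_t(R_t(g)-\Lambda(g_t))=o_{\mathbb P}(\sqrt T)$ and $\|R(g)\|_T=o_{\mathbb P}(1)$.

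4. The conditional mean of $q_t$ is $\Lambda(m_t-g_t)$. Since $V\le2K_T$, we have $\mathbb E[\|q\|_T^2\mid\Omega_n]\le2K_T\sum_a\|d(a,\cdot)\|_2^2=o_{\mathbb P}(1)$. Hence $\sum_t(q_t-\Lambda(m_t-g_t))=o_{\mathbb P}(\sqrt T)$ and $\|q\|_T=o_{\mathbb P}(1)$.

By (2), $\sum_t\Lambda(m_t)=T\Lambda(1)$, so the three centering terms cancel exactly. Therefore, for every $\delta>0$,
$$\lim_{j\to\infty}\limsup_{T\to\infty}\mathbb P\big([h_j-\theta_0-z_j]_T>\delta\big)=0. \tag{6}$$

### A.4 MDS Central Limit Theorem

We use the following theorem of Dvoretzky (1972). Consider a square-integrable martingale difference array $(y_{T,t})$. Suppose that $\sum_t\mathbb E[y_{T,t}^2\mid\Omega_{t-1}]\xrightarrow{p}1$, and that $\sum_t\mathbb E[y_{T,t}^2\mathbf 1[|y_{T,t}|>\delta]\mid\Omega_{t-1}]\xrightarrow{p}0$ for every $\delta>0$. Then $\sum_ty_{T,t}\xrightarrow{d}N(0,1)$.

Keep $j$ fixed and put
$$s_T^2=(1-\gamma/2)\operatorname{Var}\tau(X)+\frac1{1-2\gamma}\sum_a\mu(v/p_{t_1}).$$
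This is determined by $\Omega_{t_1}$ and is bounded below by a positive constant. Since $z_{j,t}=0$ for $t\le t_1$, the variables $z_{j,t}/(s_T\sqrt T)$ form a martingale difference array.

**Condition 1 (Conditional Variance).** The two parts of $z_{j,t}$ are conditionally orthogonal. By Lemma 3,
$$\frac1T\sum_t\mathbb E[z_{j,t}^2\mid\Omega_{t-1}]=\Big(1-\frac{t_1}T\Big)\operatorname{Var}\tau(X)+\sum_a\mu(vV)=s_T^2+o_{\mathbb P}(1).$$

**Condition 2 (Conditional Lindeberg).** We have $|z_{j,t}|\le2K_T\zeta_t$. So (5) gives
$$\frac1T\sum_t\mathbb E\big[z_{j,t}^2\mathbf 1[|z_{j,t}|>2T^{3/16}]\big]\to0, \tag{7}$$
which implies the required condition.

Next, the average of $z_{j,t}^2\mathbf 1[|z_{j,t}|\le2T^{3/16}]$ minus the average of its conditional means has variance at most $16T^{-1/4}$. Together with (7), this gives $\|z_j\|_T^2=s_T^2+o_{\mathbb P}(1)$. Using Lemma 3 once more, we obtain
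$$\frac{\sum_tz_{j,t}}{s_T\sqrt T}\xrightarrow{d}N(0,1),\qquad \frac{\|z_j\|_T}{s_T}\xrightarrow{p}1,\qquad \Big|\frac{s_T^2}{\sigma^2(p_T)}-1\Big|\le4\gamma_j+o_{\mathbb P}(1). \tag{8}$$

### A.5 The Selected Window

Let $\bar M_j=\sum_a\mu(M_j)$. By (2), each admissible $M_j$ is determined by $\Omega_{T-n}$. Given $\Omega_{T-n}$, the variable $\hat M_j$ has mean $\bar M_j$ and variance at most $2\sqrt T\bar M_j/n\le2T^{-1/4}\bar M_j$. There are at most $\log_2T$ admissible indices. By Chebyshev's inequality, with probability tending to one,
$$|\hat M_j-\bar M_j|\le(1+\bar M_j)/10\quad\text{for all admissible }j. \tag{9}$$

For fixed $j$, Lemma 3 gives $\bar M_j=\sum_a\mu(1/p_T)+o_{\mathbb P}(1)$. The sum on the right is at least $2$ and is $O_{\mathbb P}(1)$. Thus (9) implies that $\mathbb P(\hat\jmath\ge j)\to1$ for every fixed $j$, and that $\bar M_{\hat\jmath}=O_{\mathbb P}(1)$. By Lemma 1,
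$$\Gamma_T:=\sum_a\nu(M_{\hat\jmath})=O_{\mathbb P}(1).$$

For admissible $i\ge3$, let $g^i=m_i-m_{i-1}$. Then $|g^i_t|\le2\Delta_t$ and $\sum_tg^i_t=0$, so
$$[h_i-h_{i-1}]_T=|Z(g^i)|+\|R(g^i)\|_T .$$
The uniform densities on $[\gamma_i,1-\gamma_i]$ and $[2\gamma_i,1-2\gamma_i]$ are at $L^1$ distance $4\gamma_i/(1-2\gamma_i)\le6\gamma_i$. Hence $\sum_t|g_t^i|\le6\gamma_iT$ at every arm and context.

The windows are nested, so $M_i$ is nondecreasing in $i$, and $c(g^i)\le6\gamma_i\Gamma_T$ for all $i\le\hat\jmath$. Applying Lemma 2 to each $i$ gives, for any $B>0$,
$$\mathbb E\Big[[h_{\hat\jmath}-h_j]_T\,\mathbf 1[\hat\jmath\ge j,\ \Gamma_T\le B]\Big]\le\sum_{i>j}\big(3\sqrt{6B\gamma_i}+12B\gamma_i\big).$$
The right side does not depend on $T$ and vanishes as $j\to\infty$. Combining this with (6),
$$\lim_{j\to\infty}\limsup_{T\to\infty}\mathbb P\big([h_{\hat\jmath}-\theta_0-z_j]_T>\delta\big)=0\quad\text{for every }\delta>0. \tag{10}$$

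The normalizer $\sigma(p_T)$ is bounded away from zero, and is $O_{\mathbb P}(1)$ by Lemma 1. Let $T\to\infty$ and then $j\to\infty$ in (8) and (10). This gives the asserted normal limit, and $\|h_{\hat\jmath}-\theta_0\|_T/\sigma(p_T)\xrightarrow{p}1$. Since $\hat\sigma_T^2=\|h_{\hat\jmath}-\theta_0\|_T^2-(\hat\theta_T-\theta_0)^2$, the theorem follows. ∎

## Appendix B. Auxiliary Lemmas and Proofs

### B.1 Proof of Lemma 1

Since $d^2\le2C_1^2+2(|d|-C_1)_+^2$, (A4) gives $\mu(g_Td^2)\le2C_1^2\mu(g_T)+o_{\mathbb P}(1)$. Also, for every $B>0$,
$$\mu(g_Tv)\le B\mu(g_T)+C\kappa_T\,\mu\big((v-B)_+\big).$$
If $v$ is bounded, the last term is zero for large $B$. If $(k_t)$ is bounded, it tends to zero as $B\to\infty$, uniformly in $T$. Both claims follow. ∎

### B.2 Proof of Lemma 2

Set $g_t=0$ from the first time at which the partial sum defining $c(g)$ would exceed $b$. This change is predictable and has no effect on $\{c(g)\le b\}$. We may therefore assume that $c(g)\le b$ always. Write $g=g'+g''$ with $g'_t=g_t\mathbf 1[W_t<\sqrt T]$.

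Where $g_t'\ne0$, we have $\pi_t>0$ and $|g'_t|/\pi_t\le2W_t$. So $R_t(g')$ has conditional mean $\Lambda(g'_t)$, and
$$\mathbb E\,Z(g')^2\le\mathbb E\|R(g')\|_T^2=\frac1T\,\mathbb E\sum_t\sum_a\mu\Big(\frac{(g_t')^2(v+d^2)}{\pi_t}\Big)\le2b .$$
Thus $g'$ contributes at most $2\sqrt{2b}\le3\sqrt b$.

For $g''$ we use first moments, which also covers contexts with $\pi_t=0$. Because $\sqrt y\le(1+y)/2$, both $\mathbb E[|R_t(g'')|\mid\Omega_{t-1}]$ and $|\Lambda(g''_t)|$ are at most $\frac12\sum_a\nu(|g_t''|)$. Since $W_t=\sqrt T$ wherever $g''_t\neq0$, we have $\sum_t\sum_a\nu(|g''_t|)\le b\sqrt T$. Finally, $\|R(g'')\|_T\le T^{-1/2}\sum_t|R_t(g'')|$. Thus $g''$ contributes at most $3b/2$. ∎

### B.3 Proof of Lemma 3

Fix an arm and $0<\epsilon\le\gamma/14$. Let $T\ge1/\epsilon$ be large, and put $t_0=\lceil\epsilon T\rceil\le t_1$.

**The stable contexts.** Choose a grid $t_0=u_0<u_1<\dots<u_I=T$ with $I$ bounded in $T$ and $u_{i+1}\le(1+\epsilon/3)u_i$. Let $G$ be the set of contexts at which
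$$\bar\pi_T\ge2(\epsilon T)^{-1/2}\quad\text{and}\quad|\bar\pi_{u_i}-\bar\pi_T|\le\tfrac\epsilon3\,\bar\pi_T\ \text{ for all }i .$$
Where the first inequality fails, $1/p_T>\sqrt{\epsilon T}/2$. So (A1) and (A2) give $\kappa_T\,\mu(G^c)=o_{\mathbb P}(1)$.

Fix a context in $G$. Since $t\bar\pi_t$ is nondecreasing, $|\bar\pi_t/\bar\pi_T-1|\le\epsilon$ for all $t\in[t_0,T]$. For these $t$, it follows that $p_t=\bar\pi_t$ and $|p_T/p_t-1|\le2\epsilon$.

For $t_0\le s\le t\le T$, the sum $\sum_{s<i\le t}\pi_i/p_T=(t\bar\pi_t-s\bar\pi_s)/\bar\pi_T$ is at most $T$ and is within $2\epsilon T$ of $t-s$. Therefore
$$\Big|\sum_{s<i\le t}\frac{\pi_i}{p_i}-(t-s)\Big|\le4\epsilon T. \tag{11}$$

**The barriers are inactive in the window.** We claim that $|S_t-t|\le6\epsilon T$ for all $t\le T$. For $t\le t_0$ this follows from $0\le S_t\le2t$.

For $t>t_0$, let $s$ be the last time in $(t_0,t]$ at which the lower barrier is active, or $s=t_0$ if there is none. Then $S_s-s\le t_0$, and $\Delta_i\le\pi_i/p_i$ for $s<i\le t$. By (11), $S_t-t\le t_0+4\epsilon T\le6\epsilon T$. Using instead the last time the upper barrier is active gives $S_s-s\ge-t_0$ and $\Delta_i\ge\pi_i/p_i$, and hence $S_t-t\ge-6\epsilon T$.

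If the upper barrier is active at $t$, the claim gives $t\le6\epsilon T$, so $S_t\le\gamma T$. If the lower barrier is active at $t$, it gives $T-t\le6\epsilon T$, so $S_{t-1}\ge T-12\epsilon T-2\ge(1-\gamma)T$. In both cases $m_t=0$. Thus, on $G$,
$$m_t>0\quad\Longrightarrow\quad\Delta_t=\pi_t/p_t,\quad W_t=1/p_t,\quad|p_TW_t-1|\le2\epsilon. \tag{12}$$

**The four integrals.** Each of the first two functions in the lemma has $\mu$-integral at most $2\epsilon\,\mu(1/p_T)+2\kappa_T\,\mu(G^c)$. Since $\epsilon$ is arbitrary, these integrals are $o_{\mathbb P}(1)$. The third is $o_{\mathbb P}(1)$ by (A2) and the inequality
$$y\,\mathbf 1[y>K]\le2|y-y'|+2y'\,\mathbf 1[y'>K/2]\qquad(y,y'\ge0). \tag{13}$$

For the fourth, consider a context in $G$ with $M\le K_T$. Among the times with $m_t>0$, we have $(1-2\gamma)\omega_t\le W_t$, with equality except possibly at the two ends of the window. At each of those two times, $m_t\le2\Delta_t\le2\sqrt T$. By (2) and (12),
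$$|(1-2\gamma)p_TV-1|\le2\epsilon+4/\sqrt T .$$
On $G^c\cup\{M>K_T\}$, the fourth function is at most $4M+2|M-1/p_T|$, whose $\mu$-integral over that set is $o_{\mathbb P}(1)$.

All four functions are bounded by a multiple of $\kappa_T$, so Lemma 1 replaces $\mu$ by $\nu$. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 1

### C.1 Proof of Corollary 1

Let $B_t=\{|\bar\pi_t-\pi|>\eta\pi\}$ with $\eta\le1/2$. Outside $B_{t_T}\cup B_T$, we have $|\bar\pi_{t_T}-\bar\pi_T|\le4\eta\bar\pi_T$. Regularity gives $\kappa_T=O(\kappa_{t_T})$, so (A1) holds.

Comparing $p_T$ with $\pi\vee T^{-1/2}$ gives
$$\mu\Big(\Big|\frac1{p_T}-\frac1\pi\Big|\Big)\le2\eta\,\mu\Big(\frac1\pi\Big)+\kappa_T\,\mu(B_T)+\mu\Big(\frac{\mathbf 1_{B_T}}\pi\Big)+\mu\Big(\frac1\pi-\frac1{\pi\vee T^{-1/2}}\Big).$$
The last three terms vanish in probability and $\eta$ is arbitrary, so the left side is $o_{\mathbb P}(1)$. By (13), (A2) holds.

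It also follows that $\sigma^2(p_T)\xrightarrow{p}\sigma^2(\pi)$. This is immediate if $v$ is bounded. If $(k_t)$ is bounded, then $1/\pi$ is essentially bounded and Lemma 1 applies. Theorem 1 now gives the two limits.

Suppose that $\pi$ is bounded away from zero, and fix $j$. The function $U=T^{-1}\sum_t\pi_t\omega_t$ satisfies $\mathbf 1[M\le K_T]\le U\le1$. By Lemma 3, the average conditional variance of the MDS $z_{j,t}-\varphi_t$ is
$$\frac{t_1}T\operatorname{Var}\tau(X)+\sum_a\mu\Big(v\Big(V-\frac{2U}\pi+\frac{\bar\pi_T}{\pi^2}\Big)\Big)\le4\gamma_j\sigma^2(\pi)+o_{\mathbb P}(1).$$
Stop this martingale before its total conditional variance exceeds $5\gamma_j\sigma^2(\pi)T$. Chebyshev's inequality then gives
$$\limsup_T\mathbb P\Big(\Big|\sum_t(z_{j,t}-\varphi_t)\Big|>\delta\sqrt T\Big)\le\frac{5\gamma_j\sigma^2(\pi)}{\delta^2}.$$
Together with (10), this proves the expansion. ∎

### C.2 Proof of Proposition 1

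**(a)** It suffices to show that $\kappa_T\,\mu(|\bar\pi_T-\pi|>\eta)=o_{\mathbb P}(1)$ for each $\eta\in(0,1)$. Under condition 1, this is Markov's inequality.

Under condition 2, choose $\epsilon_t\downarrow0$ with $\mathbb P(k_t\|\pi_t-\pi\|_2>\epsilon_t)\to0$. The expected fraction of times $t\le T$ at which this event occurs tends to zero. With probability tending to one, these times and those before $u=\lceil\eta T/4\rceil$ contribute at most $\eta/2$ to $|\bar\pi_T-\pi|$ at every context. The contribution of the remaining times has norm at most $\epsilon_u/k_u$. Markov's inequality gives the bound $4\kappa_T\epsilon_u^2/(\eta k_u)^2$, which vanishes by regularity.

Under condition 3, the closed convex hull of the class, together with $\pi$, is compact in $L^\infty(\mu)$. On this compact set the $L^2$ and $L^\infty$ topologies agree. Hence $\mu(|\bar\pi_T-\pi|>\eta)=0$ with probability tending to one.

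**(b)** Let $n$ be the least integer with $n\ge T^{3/4}$ and $\kappa_n^2\ge\kappa_T$. For each $\epsilon\in(0,1)$, eventually $\kappa_{\lceil\epsilon T\rceil}^2\ge\kappa_T$. If $\kappa_t\to\infty$, this follows from regularity. Otherwise it holds because $\kappa_t$ has a finite limit of at least $2$. Thus $n=o(T)$, and $\kappa_T\|\hat f_n-f\|_2^2\le k_n^2\|\hat f_n-f\|_2^2=o_{\mathbb P}(1)$.

**(c)** Let $g_1,g_2,\dots$ list the simple functions with rational values in $[0,1]$ over a countable generating algebra. For every $\mu$, they are dense among the $[0,1]$-valued functions in $L^2(\mu)$. Let $\hat f(a,\cdot)$ minimize $\sum_{t\le n}\mathbf 1[A_t=a](Y_t-g(X_t))^2$ over the first $\lceil\sqrt n\rceil$ of them. For each candidate $g$,
$$\frac1n\sum_{t\le n}\mathbf 1[A_t=a]\Big((Y_t-g(X_t))^2-(Y_t-f(a,X_t))^2\Big)-\mu\big(\bar\pi_n(g-f)^2\big)$$
is an average of martingale differences with variance at most $1/n$. Its largest absolute value over the candidates is therefore $o_{\mathbb P}(1)$. By density, $\mu(\bar\pi_nd^2)=o_{\mathbb P}(1)$, and so $\mu(p_nd^2)=o_{\mathbb P}(1)$. Since $|d|\le1$,
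$$\mu(d^2)\le\mu(|d|)\le\sqrt{\mu(p_nd^2)\,\mu(1/p_n)}=o_{\mathbb P}(1).$$
Thus (A4) holds with $C_1=1$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Proof Outline

Sufficiency follows from Corollary 1 and Proposition 1(a.1) and (c). Note that the derivation of (A2) in Appendix C.1 does not use (A4).

Now suppose that (4) fails. Put $L_T=\lceil r_T^{-2}\rceil$, which tends to infinity. By regularity, there are a constant $C\ge1$ and an infinite set $\mathcal T$ of horizons such that
$$L_T\le C\kappa_{\lceil T/2\rceil}\qquad(T\in\mathcal T). \tag{14}$$
Each design below satisfies $\|\pi_t-\frac12\|_2\le r_t/2$. Since $r_s\le r_t\sqrt{t/s}$ for $s\le t$, this implies $\|\bar\pi_t-\frac12\|_2\le r_t$.

We take $Y(0)=0$ and $Y(1)\mid X\sim\mathrm{Bernoulli}(f(X))$. With $v=f(1-f)$, the ATE and the efficient variance are
$$\theta_f=\mu(f),\qquad\sigma_f^2=2\mu(v)+\operatorname{Var}f(X).$$
We use the following bound on the Bernoulli Kullback–Leibler divergence:
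$$\mathrm{kl}(q,p)=\int_p^q\frac{q-u}{u(1-u)}\,du\le\frac{(q-p)^2}{2\min_{p\le u\le q}u(1-u)}\qquad(p\le q). \tag{15}$$
In particular, $\mathrm{kl}(f+gv,f)\le g^2v/(2(1-g))$ for $0\le g<1$.

For (a), we show that an arbitrarily small change of the population, together with a change of the design, makes a given estimator fail at a late horizon. We then iterate. For (b), we average two-point bounds over random signs, as in Assouad (1983).

### D.2 Proof of Part (a)

Fix an estimator $\tilde\theta_T$. For a design $\mathcal D$, let $\mathrm{err}_T(f,\mathcal D)$ be the Kolmogorov distance between the law of $\sqrt T(\tilde\theta_T-\theta_f)/\sigma_f$ and $N(0,1)$.

**Step 1: constants.** Let $\lambda=1/(8C)$ and $b_f=\mu(v)/\sigma_f\in[0,1]$. At $f\equiv\frac12$ we have $b_f^2/2=1/16$. Choose $\delta\in(0,\frac12)$ so that $b_f^2/2\ge(1-\lambda/4)/16$ whenever $\|f-\frac12\|_2\le\delta$.

There is $\epsilon_0>0$ with the following property. If, for some such $f$, laws $F_0$ and $F_1$ are within Kolmogorov distance $3\epsilon_0$ of $N(0,1)$ and $N(b_f,1)$ respectively, then
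$$\mathrm{KL}(F_1\|F_0)>(1-\lambda/2)/16. \tag{16}$$
Otherwise, a sequence of counterexamples would converge weakly to a pair $N(0,1)$, $N(b,1)$ with $b^2/2\ge(1-\lambda/4)/16$. This contradicts the joint weak lower semicontinuity of KL divergence.

**Step 2: a perturbation.** Let $f$ be a step function with rational breakpoints, values in $(0,1)$, and $\|f-\frac12\|_2\le\delta$. Let $\mathcal D$ be a design whose policies depend only on past contexts, satisfy $1/k_t\le\pi_t(1\mid\cdot)\le\frac12$, and equal $\frac12$ after some time $T_0$. Take a large $T\in\mathcal T$ with $T\ge20(T_0+1)$, and write $L=L_T$.

Divide $[0,1)$ into at least $T^3$ equal *blocks*, on each of which $f$ is constant. Divide each block into $L$ equal cells. Mark one cell in each block, uniformly and independently, and let $H$ be the union of the marked cells. Let $H'$ be the part of $H$ lying in blocks that contain no $X_s$ with $s\le T/2$.

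For each value of $H$, let $\mathcal D_H$ agree with $\mathcal D$, except that $\pi_t(1\mid x)=1/k_t$ for $x\in H'$ and $T/2<t\le T$. Define
$$f_H=f+T^{-1/2}(1-\lambda+\lambda L\mathbf 1_H)\,v .$$
By (14), the coefficient of $v$ is at most $T^{-1/2}+1/8\le1/2$. So $f_H$ is again a step function with rational breakpoints and values in $(0,1)$. For every $H$,
$$\theta_{f_H}=\theta_f+\frac{\mu(v)}{\sqrt T},\qquad\|f_H-f\|_2\le\frac{1+\sqrt L}{\sqrt T}\to0. \tag{17}$$

**Step 3: the information in the log.** Let $Q_0$ and $Q_1$ be the joint laws of $H'$ and the log at time $T$ under $(f,\mathcal D_H)$ and $(f_H,\mathcal D_H)$ respectively, averaged over $H$. The contexts, $H'$, the policies and the assignments have the same joint law under both.

Condition on these variables. The marks in blocks visited by time $T/2$ are still independent and uniform. With probability at least $1-1/T$, all $T$ contexts lie in distinct blocks. On that event, the treated outcomes under $Q_1$ are independent Bernoulli variables with means $(f+g_tv)(X_t)$, where
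$$g_t=T^{-1/2}\quad(t\le T/2),\qquad g_t=T^{-1/2}(1-\lambda+\lambda L\mathbf 1_{H'})\quad(t>T/2).$$
Let $\tilde Q_1$ use these conditional laws whether or not the blocks are distinct. It is within $1/T$ of $Q_1$ in total variation, and
$$\mathrm{KL}(\tilde Q_1\|Q_0)=\sum_{t\le T}\mathbb E\,\mu\big(\pi_t(1\mid\cdot)\,\mathrm{kl}(f+g_tv,f)\big).$$

We bound this using (15), $\pi_t(1\mid\cdot)\le\frac12$ and $v\le\frac14$.

- Times $t\le T/2$ contribute at most $1/32+o(1)$.
- Later times contribute at most $(1-\lambda)^2/32+o(1)$ outside $H'$.
- At later times on $H'$, we have $\mu(H')\le1/L$, and $\pi_t(1\mid\cdot)\le C/L$ by (14). The contribution is at most
$$\lceil T/2\rceil\cdot\frac C{L^2}\cdot\frac{(1+\lambda L)^2}{4T}=\frac{C\lambda^2}8+o(1).$$

Since $2C\lambda^2=\lambda/4$ and $\lambda^2/2\le\lambda/16$, for large $T$ we obtain
$$\mathrm{KL}(\tilde Q_1\|Q_0)\le\frac{1-\lambda+\lambda^2/2+2C\lambda^2}{16}+o(1)\le\frac{1-\lambda/2}{16}. \tag{18}$$

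**Step 4: failure at horizon $T$.** Suppose that $\mathrm{err}_T(f,\mathcal D_H)\le2\epsilon_0$ and $\mathrm{err}_T(f_H,\mathcal D_H)\le2\epsilon_0$ for all $H$. Consider the statistic $\sqrt T(\tilde\theta_T-\theta_f)/\sigma_f$. Under $Q_0$, its law is within $2\epsilon_0$ of $N(0,1)$.

By (17), $\sigma_{f_H}/\sigma_f\to1$ uniformly in $H$. So under $\tilde Q_1$, for large $T$, its law is within $3\epsilon_0$ of $N(b_f,1)$. By data processing, (16) contradicts (18). Hence, for all large $T\in\mathcal T$, there are $H$ and $f'\in\{f,f_H\}$ with
$$\mathrm{err}_T(f',\mathcal D_H)>2\epsilon_0 .$$

**Step 5: iteration.** Start with $f_0\equiv\frac12$, the fair-coin design, and $T_0=0$. Let $\mathcal B_0$ be the closed $L^2$ ball of radius $\delta$ around $f_0$. All balls are taken within the $[0,1]$-valued functions.

Apply Steps 2–4 repeatedly to obtain $(f_m,\mathcal D_m,T_m)$. By (17), we can take $T_m$ so large that $f_m$ is interior to $\mathcal B_{m-1}$. Under a fixed design, the laws of the log at time $T_m$ for $f$ and $f_m$ differ by at most $T_m\|f-f_m\|_2$ in total variation. Also, $\theta_f$ and $\sigma_f$ are continuous in $f$. So there is a closed ball $\mathcal B_m\subset\mathcal B_{m-1}$ centered at $f_m$, with radius in $(0,2^{-m}]$, on which $\mathrm{err}_{T_m}(\cdot,\mathcal D_m)>\epsilon_0$.

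Let $f$ be the common point of these balls. Let $\mathcal D$ be the design that agrees with $\mathcal D_m$ through time $T_m$ for every $m$. Then $\mathrm{err}_{T_m}(f,\mathcal D)>\epsilon_0$ for all $m$, so the estimator is not efficient at $(f,\mathcal D)$.

It remains to check the design. It differs from a fair coin only at times $t\in(T_m/2,T_m]$, and there $\|\pi_t-\frac12\|_2\le\frac12L_{T_m}^{-1/2}\le r_t/2$. Since $T_m\ge20(T_{m-1}+1)$, these times make up at most $3/5$ of any initial segment $\{1,\dots,t\}$. Hence $\bar\pi_t\ge1/5$ everywhere. ∎

### D.3 Proof of Part (b)

Choose $\beta>0$ with $\beta C\le1/4$ and $11C_0C\beta^2\le1/2$. Choose $T_1<T_2<\cdots$ in $\mathcal T$ so that $L_m:=L_{T_m}$ satisfies $L_1\ge32/\beta^2$ and $L_{m+1}\ge2L_m$. Let $I_m\subset[0,1)$ be disjoint intervals of length $1/(2L_m)$.

Set $\pi_t(1\mid x)=1/k_t$ if $x\in I_m$ and $t\le T_m$ for some $m$, and $\pi_t(1\mid x)=\frac12$ otherwise. This design is nonadaptive, and
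$$\|\pi_t-\tfrac12\|_2^2\le\frac14\sum_{m:T_m\ge t}\frac1{2L_m}\le\frac{r_t^2}4 .$$

For signs $\xi_m=\pm1$, let
$$f_\xi=\sum_m\big(\tfrac12+\xi_ms_m\big)\mathbf 1_{I_m},\qquad s_m=\frac{\beta L_m}{\sqrt{T_m}}\le\frac14 .$$
Then $0<\sigma_{f_\xi}^2\le2/L_1\le\beta^2/16$. Flipping $\xi_m$ changes the ATE by $\beta/\sqrt{T_m}$.

Regularity and (14) give $\sum_{t\le T_m}1/k_t\le2C_0CT_m/L_m$. By (15), the KL divergence between the two laws of the log at time $T_m$ is at most
$$\frac1{2L_m}\cdot\frac{2C_0CT_m}{L_m}\cdot11s_m^2=11C_0C\beta^2\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For independent uniform signs and any estimator, it follows that
$$\mathbb E_\xi\,\mathbb P_{f_\xi}\big(\sqrt{T_m}\,|\tilde\theta_{T_m}-\theta_{f_\xi}|\ge\beta/2\big)\ge\tfrac14\qquad\text{for all }m .$$
By the reverse Fatou lemma, there is one $\xi$ for which these probabilities have limit superior at least $1/4$. Efficiency at $f_\xi$ would make their limit at most $\mathbb P(|N(0,1)|\ge2)<0.05$, a contradiction. ∎
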